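# A short stationarity proof for accelerated reweighted nuclear norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stationarity guarantee for accelerated reweighted nuclear norm minimization, a method of Lin and Wei for low rank matrix recovery. We assume that the measurement map has norm at most one, that the smoothing parameters do not increase, and that the accelerating step does not increase the objective. The iterates are then bounded, and every accumulation point is stationary for the limiting objective. This is the Schatten $p$-norm objective when the smoothing parameters tend to zero. The proof rests on one observation: the surrogate is upper semicontinuous in its base point, even where the weights become infinite. No sufficient decrease estimate, rank identification or subdifferential calculus is needed. An example shows that these assumptions do not force the whole sequence to converge.

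*Keywords:* Matrix rank minimization; Schatten $p$-norm; Iterative reweighting; Stationary point

## 1. Introduction

Low rank matrix recovery asks for a matrix $X\in\mathbb R^{m\times n}$ of small rank with $\mathcal A(X)=b$, where the linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^s$ and the data $b$ are given. The rank is hard to minimize, so it is often replaced by the nuclear norm, the sum of the singular values $\sigma_i(X)$. The Schatten $p$-norm gives a closer approximation and leads to the problem

$$\min_X\ \mathrm P_0(X):=\lambda\sum_i\sigma_i(X)^p+f(X),\qquad f(X):=\tfrac12\|\mathcal A(X)-b\|_2^2, \tag{1}$$

where $\lambda>0$ and $0<p\le1$. For $p<1$ this objective is neither convex nor locally Lipschitz.

The reweighted nuclear norm minimization (RNNM) algorithm of Li, Zhang and Huang [2] treats (1) by repeated weighted shrinkage of singular values. Lin and Wei [1] accelerate it with a procedure that lowers the objective further at each iteration. Their main theoretical result is a guarantee of convergence to a stationary point of $\mathrm P_0$.

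Stationarity of accumulation points is known for several related methods [2–6]. The usual proof derives a sufficient decrease inequality, deduces that the steps tend to zero, and takes limits in the optimality condition of the subproblem. The last stage needs care, because the singular vectors vary and the weights may diverge. The recent analysis in [6], for instance, uses the subdifferential formula for singular value functions [7] and establishes finite identification of the rank.

In this paper we take the limit in an inequality between function values. That idea is not ours: we follow the proof of Razaviyayn, Hong and Luo [8, Theorem 1]. Their theorem assumes a fixed objective and a jointly continuous surrogate. Here the objective changes with the smoothing parameter, and the limiting surrogate can take the value $+\infty$. Our observation is that the diverging weights are harmless. Either they make the limiting inequality trivial, or they contribute terms of the favorable sign (Lemma 2). The only fact about singular values that we quote is von Neumann's trace inequality.

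We had access to [1] only up to the definition of its auxiliary function in Section 3, and so not to its explicit accelerating rule or the wording of its theorem. We therefore prove the result for *every* accelerating rule with the descent property announced there, and for every nonincreasing sequence of smoothing parameters. Convergence is understood as in [2,3]: accumulation points exist, and all of them are stationary.

Section 2 collects the preliminaries, and Section 3 analyzes the auxiliary function. Section 4 states the accelerated algorithm, Section 5 proves the theorem, and Section 6 concludes.

## 2. Preliminaries

Let $m\le n$, and list singular values in nonincreasing order. For $\varepsilon\ge0$ the smoothed objective is

$$\mathrm P(X,\varepsilon):=\lambda\sum_{i=1}^m(\sigma_i(X)+\varepsilon)^p+f(X), \tag{2}$$

so that $\mathrm P_0=\mathrm P(\cdot,0)$. The penalty coefficient is printed as $\lambda p$ in [1, (5)–(6)], whereas minimizing [1, (9)] over the weights gives $\lambda$. We use the latter. Replacing $\lambda$ by $\lambda p$ throughout gives the other normalization.

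We assume throughout that $\|\mathcal A\|\le1$, that is, $\|\mathcal A(X)\|_2\le\|X\|_F$ for all $X$. This is exactly the condition under which the term $\mathrm G$ of [1, (10)] is nonnegative. It holds in matrix completion. In general it can be arranged by passing to $(c\mathcal A,cb,c^2\lambda)$, which only multiplies the objective by $c^2$.

We call $X$ a *stationary point* of $\mathrm P(\cdot,\varepsilon)$ if there is a constant $C$ such that

$$\mathrm P(Z,\varepsilon)\ge \mathrm P(X,\varepsilon)-C\|Z-X\|_F^2\quad\text{for all $Z$ near $X$.} \tag{3}$$

This says that $0$ is a proximal subgradient at $X$. It immediately implies that $0$ lies in the Fréchet and limiting subdifferentials, and that all lower directional derivatives are nonnegative. We will also obtain the fixed point and matrix equation forms of stationarity.

Von Neumann's trace inequality (see, e.g., [7]) can be written as

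$$\|X-Y\|_F^2\ge\sum_{i=1}^m(\sigma_i(X)-\sigma_i(Y))^2. \tag{4}$$

Equality holds if and only if $X$ and $Y$ have singular value decompositions (SVDs) $U\operatorname{Diag}\{\sigma_i(X)\}V^T$ and $U\operatorname{Diag}\{\sigma_i(Y)\}V^T$ with the same $U$ and $V$.

As in [4], weights may be infinite. We use the convention $\infty\cdot0=0$.

**Definition 1.** Let $v>0$ and $0<w_1\le\dots\le w_m\le\infty$. Given an SVD $Y=U\operatorname{Diag}\{\sigma_i(Y)\}V^T$, put

$$D_v(Y,w):=U\operatorname{Diag}\{(\sigma_i(Y)-vw_i)_+\}V^T,$$

where $a_+=\max\{a,0\}$. The result may depend on the SVD, and any choice is allowed.

The optimality of this shrinkage is well known [2,9]. We include the proof.

**Lemma 1.** *For $v$ and $w$ as in Definition 1, the minimizers over $T$ of*

$$v\sum_i w_i\sigma_i(T)+\tfrac12\|T-Y\|_F^2$$

*are exactly the matrices $D_v(Y,w)$.*

**Proof.** By (4), the objective is at least

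$$\sum_i\left[vw_it_i+\tfrac12(t_i-\sigma_i(Y))^2\right],\qquad t_i=\sigma_i(T).$$

On $t_i\ge0$, the $i$th bracket has the unique minimizer $(\sigma_i(Y)-vw_i)_+$. These numbers are nonincreasing in $i$, so they are the ordered singular values of $D_v(Y,w)$. This matrix therefore minimizes every bracket and gives equality in (4). Any other minimizer must do both as well, and so has the same form. ∎

## 3. An analysis of the auxiliary function

Fix a base point $X$ and $\varepsilon\ge0$. The RNNM weights are

$$w_i=w_i(X,\varepsilon):=(\sigma_i(X)+\varepsilon)^{p-1},$$

where $0^{p-1}$ means $\infty$ if $p<1$ and $1$ if $p=1$. They are nondecreasing in $i$. With these weights, the auxiliary function of [1, (8)–(10)] is $\mathrm F+\mathrm G$, where

$$\begin{aligned}
\mathrm F(T;X,\varepsilon)&:=\lambda\sum_i\left[(\sigma_i(X)+\varepsilon)^p+pw_i\big(\sigma_i(T)-\sigma_i(X)\big)\right]+f(T),\\
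\mathrm G(T,X)&:=\tfrac12\|T-X\|_F^2-\tfrac12\|\mathcal A(T-X)\|_2^2\ \ge 0 .
\end{aligned}$$

Concavity of $t^p$ gives $\mathrm P(T,\varepsilon)\le\mathrm F(T;X,\varepsilon)$, with equality at $T=X$. Expanding the quadratic $f$ about $X$ gives

$$\mathrm F(T;X,\varepsilon)+\mathrm G(T,X)=\mathrm P(X,\varepsilon)+\mathrm M(T;X,\varepsilon), \tag{5}$$

where $\nabla f(X)=\mathcal A^*(\mathcal A(X)-b)$ and

$$\mathrm M(T;X,\varepsilon):=\lambda p\sum_i w_i\big(\sigma_i(T)-\sigma_i(X)\big)+\langle\nabla f(X),T-X\rangle+\tfrac12\|T-X\|_F^2. \tag{6}$$

An infinite weight occurs only when $\sigma_i(X)=0$. Hence $\mathrm M$ takes values in $(-\infty,\infty]$, and $\mathrm M(X;X,\varepsilon)=0$. Completing the square and applying Lemma 1, we find that

$$T\text{ minimizes }\mathrm M(\cdot\,;X,\varepsilon)\iff T=D_{\lambda p}\big(X-\nabla f(X),\,w(X,\varepsilon)\big)\text{ for some SVD.} \tag{7}$$

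The next lemma is the key observation.

**Lemma 2.** *If $X^k\to X$ and $0\le\varepsilon_k\to\varepsilon$, then for every fixed $T$,*

$$\limsup_{k}\mathrm M(T;X^k,\varepsilon_k)\le\mathrm M(T;X,\varepsilon).$$

**Proof.** We may assume that the right side is finite. Then $\sigma_i(T)=0$ whenever $w_i(X,\varepsilon)=\infty$. For such $i$, the $i$th summand in (6) is nonpositive at $(X^k,\varepsilon_k)$ and zero at $(X,\varepsilon)$. Every other term converges, since singular values are continuous by (4). ∎

We also need that a point minimizing its own surrogate is stationary.

**Lemma 3.** *If $\mathrm M(T;X,\varepsilon)\ge0$ for all $T$, then (3) holds.*

**Proof.** Let $r$ be the number of finite weights. If $r<m$, then $p<1$, $\varepsilon=0$, and $\sigma_i(X)=0$ for $i>r$.

Let $h=\|Z-X\|_F$ be small, and let $T$ consist of the first $r$ terms of an SVD of $Z$. By (4),

$$|\sigma_i(Z)-\sigma_i(X)|\le h,\qquad \|Z-T\|_F^2=\sum_{i>r}\sigma_i(Z)^2\le h^2,$$

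and so $\|T-X\|_F\le2h$. For $i\le r$, the scalar Taylor formula gives

$$(\sigma_i(Z)+\varepsilon)^p-(\sigma_i(X)+\varepsilon)^p=pw_i\big(\sigma_i(T)-\sigma_i(X)\big)+O(h^2).$$

Convexity of $f$ gives

$$f(Z)-f(X)\ge\langle\nabla f(X),T-X\rangle-\|\nabla f(X)\|_F\sum_{i>r}\sigma_i(Z).$$

Combining these estimates,

$$\mathrm P(Z,\varepsilon)-\mathrm P(X,\varepsilon)\ge\mathrm M(T;X,\varepsilon)+\sum_{i>r}\left[\lambda\sigma_i(Z)^p-\|\nabla f(X)\|_F\,\sigma_i(Z)\right]-O(h^2).$$

The first term on the right is nonnegative. If the sum is not empty, then $p<1$ and $\sigma_i(Z)\le h$ for $i>r$, so each bracket is nonnegative for small $h$. ∎

## 4. The accelerated algorithm

**Algorithm 1.** Choose $X^0$ and $\varepsilon_0\ge0$. For $k=0,1,\dots$, perform two steps.

1. *Shrinkage.* Compute $Z^k=D_{\lambda p}\big(X^k-\nabla f(X^k),\,w(X^k,\varepsilon_k)\big)$.
2. *Acceleration and smoothing update.* Choose any $X^{k+1}$ and $\varepsilon_{k+1}\in[0,\varepsilon_k]$ such that

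$$\mathrm P(X^{k+1},\varepsilon_{k+1})\le\mathrm F(Z^k;X^k,\varepsilon_k). \tag{8}$$

Condition (8) is a weak form of further descent. Indeed,

$$\mathrm P(\cdot,\varepsilon_{k+1})\le\mathrm P(\cdot,\varepsilon_k)\le\mathrm F(\cdot\,;X^k,\varepsilon_k),$$

so (8) holds whenever the move from $Z^k$ to $X^{k+1}$ leaves at least one of these three functions no larger. It also holds if the weights are first refreshed at $Z^k$ and the move lowers $\mathrm F(\cdot\,;Z^k,\varepsilon)$ for $\varepsilon=\varepsilon_k$ or $\varepsilon_{k+1}$, because such a move lowers $\mathrm P(\cdot,\varepsilon)$.

The choice $X^{k+1}=Z^k$ gives the unaccelerated RNNM iteration. We place no restriction on the direction or length of the accelerating move, and $\varepsilon_{k+1}$ may depend on the iterates.

## 5. Convergence analysis

**Theorem 1.** *Let $\lambda>0$, $0<p\le1$ and $\|\mathcal A\|\le1$. For any run of Algorithm 1, put $a_k=\mathrm P(X^k,\varepsilon_k)$ and $\varepsilon_*=\lim_k\varepsilon_k$.*

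*(i) The sequence $(a_k)$ is nonincreasing and convergent, $(X^k)$ is bounded, and*

$$(1-\|\mathcal A\|^2)\sum_{k=0}^{N}\|Z^k-X^k\|_F^2\le2a_0\quad\text{for every }N.$$

*(ii) Every accumulation point $X^*$ of $(X^k)$ is a stationary point of $\mathrm P(\cdot,\varepsilon_*)$. For a suitable SVD, it satisfies*

$$X^*=D_{\lambda p}\big(X^*-\nabla f(X^*),\,w(X^*,\varepsilon_*)\big). \tag{9}$$

*In particular, if $\varepsilon_k\to0$, then every accumulation point is stationary for $\mathrm P_0$, and the distance from $X^k$ to the set of stationary points of $\mathrm P_0$ tends to zero.*

**Proof.** By (8), (5) and (7),

$$a_{k+1}-a_k+\mathrm G(Z^k,X^k)\le\mathrm M(Z^k;X^k,\varepsilon_k)\le\mathrm M(T;X^k,\varepsilon_k)\quad\text{for all }T. \tag{10}$$

Taking $T=X^k$ gives

$$a_k-a_{k+1}\ge\mathrm G(Z^k,X^k)\ge\tfrac12(1-\|\mathcal A\|^2)\|Z^k-X^k\|_F^2\ge0.$$

Since $0\le\lambda\sigma_1(X^k)^p\le a_k$, all of (i) follows.

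Now fix $T$, and let $X^k\to X^*$ along a subsequence. In (10) we have $\mathrm G\ge0$ and $a_{k+1}-a_k\to0$. Lemma 2 therefore yields

$$\mathrm M(T;X^*,\varepsilon_*)\ge0=\mathrm M(X^*;X^*,\varepsilon_*).$$

As $T$ was arbitrary, Lemma 3 gives stationarity and (7) gives (9). The statement about distances holds because a bounded sequence approaches its set of accumulation points. ∎

**Remark 1 (matrix equations).** By (9), the matrices $X^*$ and $X^*-\nabla f(X^*)$ have common singular vectors. Their $i$th singular values differ by $\lambda pw_i$ whenever $\sigma_i(X^*)>0$. Thus the corresponding reduced SVD $X^*=U\Sigma V^T$ satisfies

$$\nabla f(X^*)V+\lambda p\,UW=0,\qquad U^T\nabla f(X^*)+\lambda p\,WV^T=0,$$

where $W=(\Sigma+\varepsilon_*I)^{p-1}$. For $\varepsilon_*=0$ this gives the first-order equation

$$(X^*)^T\mathcal A^*\big(\mathcal A(X^*)-b\big)+\lambda p\,V\Sigma^pV^T=0.$$

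**Remark 2 (the shrinkage iterates).** If $\|\mathcal A\|<1$, then (i) gives $Z^k-X^k\to0$. The sequences $(Z^k)$ and $(X^k)$ then have the same accumulation points. The proof of (ii) does not use this fact, which is why it also covers $\|\mathcal A\|=1$.

**Remark 3 (the role of $\varepsilon_*$).** For $p<1$, the conclusion about $\mathrm P_0$ can fail without $\varepsilon_k\to0$. Take $m=n=1$, $\mathcal A(x)=x$, $\varepsilon_k\equiv\varepsilon>0$, $b>\lambda p\varepsilon^{p-1}$ and $X^{k+1}=Z^k$. By (9), each accumulation point $x$ is positive and satisfies $x-b+\lambda p(x+\varepsilon)^{p-1}=0$. Hence $\mathrm P_0'(x)>0$.

**Remark 4 (the whole sequence).** The descent condition does not force $(X^k)$ to converge, even when $\|\mathcal A\|<1$ and $\varepsilon_k\to0$ geometrically. On $2\times2$ matrices, take

$$\mathcal A(X)=\tfrac12(X_{11},X_{22}),\quad b=(\tfrac12,\tfrac12),\quad p=\tfrac12,\quad\lambda=10^{-2},\quad\varepsilon_k=10^{-3}2^{-k}.$$

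Let $X^0$ be the all-ones matrix, so that $a_0=\lambda(\sqrt{2.001}+\sqrt{0.001})<\frac32\lambda$. Put $X^{k+1}=SZ^kS$ with $S=\operatorname{Diag}\{1,-1\}$. This move preserves $\mathrm P(\cdot,\varepsilon)$, so (8) holds.

Suppose that $X^k\to X$. Then $\mathrm P_0(X)\le a_0<\frac32\lambda$. By Remark 2, also $Z^k\to X$, so $X=SXS$ and $X$ is diagonal. However,

$$\lambda|x|^{1/2}+\tfrac18(x-1)^2\ge\tfrac34\lambda\quad\text{for all real }x,$$

as the cases $x\ge\frac9{16}$ and $x<\frac9{16}$ show. Hence $\mathrm P_0(X)\ge\frac32\lambda$, a contradiction.

## 6. Conclusions

For $\|\mathcal A\|\le1$ and nonincreasing smoothing parameters, the stationarity of all accumulation points follows by taking a limit in the single inequality (10). Diverging weights are handled by their sign, and the accelerating procedure enters only through the descent condition (8). When the smoothing parameters vanish, the accumulation points are stationary for the Schatten $p$-norm problem itself. Convergence of the whole sequence needs further assumptions and is not claimed.
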